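# A short convergence proof for the block α-circulant preconditioned MINRES method for wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Hon showed that MINRES with an absolute value block $\alpha$-circulant preconditioner solves the symmetrized all-at-once leap-frog system for the wave equation at a mesh-independent rate, provided that $\alpha$ lies below a mesh-dependent threshold. We give a short, self-contained proof with the same threshold and the same rate, measuring the residual in the norm that preconditioned MINRES minimizes. The proof rests on one formula: the inverse square root of the block $\alpha$-circulant matrix is a scaled Legendre generating function evaluated at a shift matrix. The theorem was originally printed with the Euclidean norm of the preconditioned residual. We show that this version can fail at the first iteration, and that it holds from the second iteration on when the time grid is sufficiently fine.

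**Keywords:** block Toeplitz matrix; MINRES; wave equations; block $\alpha$-circulant preconditioners; Legendre polynomials

**Mathematics Subject Classification:** 15B05; 65F08; 65F10; 65M22

## 1. Introduction

All-at-once methods for evolutionary equations gather every time level into one block Toeplitz system and obtain parallelism in time from the preconditioner. Reversing the order of the equations makes a real Toeplitz system symmetric, so that the minimal residual (MINRES) method [9] applies; see Pestana and Wathen [10]. McDonald, Pestana and Wathen [8] combined the block form of this idea with an absolute value block circulant preconditioner. For wave equations, Liu and Wu [7] introduced a block $\alpha$-circulant preconditioner, which is nonsymmetric.

Lin and Hon [5] used a matrix square root to turn the latter into a positive definite preconditioner, and established a mesh-independent rate for MINRES [5, Theorem 13]. The same construction is studied in [4], under a hypothesis that excludes the wave equation matrix. The recent theory in [6] covers general block lower triangular Toeplitz systems, but it concerns GMRES with the nonsymmetric preconditioner. The proof in [5] is the only one we know for the wave equation, and the aim of this work is to simplify it.

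The model problem is $u_{tt}=\Delta u+f$ on $\Omega\times(0,T]$, with homogeneous Dirichlet boundary values and given initial data. Let $n\ge2$ and $\tau=T/n$. As in [5], the discrete negative Laplacian $-\Delta_h\in\mathbb R^{m\times m}$ is assumed symmetric positive definite, so the eigenvalues of $L=I_m-\frac{\tau^2}{2}\Delta_h$ exceed $1$.

For $\alpha\in[0,1)$, define the shift $Z_\alpha\in\mathbb R^{n\times n}$ by $Z_\alpha e_i=e_{i+1}$ for $i<n$ and $Z_\alpha e_n=\alpha e_1$. The block $\alpha$-circulant matrix of [7] is
$$
\mathcal C_\alpha=I_n\otimes L-2Z_\alpha\otimes I_m+Z_\alpha^2\otimes L ,
$$
and the implicit leap-frog scheme gives the system $\mathcal T\mathbf u=\mathbf f$ with $\mathcal T=\mathcal C_0$. Let $Y_n$ be the anti-identity matrix and $\mathcal Y=Y_n\otimes I_m$. Then $\mathcal{YT}$ is symmetric. The method of [5] is MINRES for
$$
\mathcal{YT}\mathbf u=\mathcal Y\mathbf f
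\qquad\text{with the preconditioner}\qquad
\mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^T\mathcal C_\alpha^{1/2},\quad 0<\alpha<1. \tag{1.1}
$$
Here $\mathcal C_\alpha^{1/2}$ is obtained by diagonalizing $\mathcal C_\alpha$ and taking principal square roots of the eigenvalues. Lemma 1 below shows that it is well defined, real and invertible.

For a real initial guess $\mathbf u_0$ and iterates $\mathbf u_k$, write
$$
\tilde{\mathbf r}_k=\mathcal P_\alpha^{-1}\mathcal Y(\mathcal T\mathbf u_k-\mathbf f),
\qquad
\|\mathbf v\|_{\mathcal P_\alpha}=(\mathbf v^T\mathcal P_\alpha\mathbf v)^{1/2}=\|\mathcal C_\alpha^{1/2}\mathbf v\|_2 .
$$
Thus $\|\tilde{\mathbf r}_k\|_{\mathcal P_\alpha}$ is the $\mathcal P_\alpha^{-1}$-norm of the residual of (1.1). The defining property of preconditioned MINRES in exact arithmetic [1, 3] is
$$
\|\tilde{\mathbf r}_k\|_{\mathcal P_\alpha}
=\min_{\deg p\le k,\ p(0)=1}\|p(\mathcal P_\alpha^{-1}\mathcal{YT})\tilde{\mathbf r}_0\|_{\mathcal P_\alpha}, \tag{1.2}
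$$
where $p$ ranges over real polynomials. We use nothing else about the method.

**Remark 1.** Our statement differs from the printed one in the norm. In [5, Lemma 5], the classical MINRES estimate of [1] is quoted with $\|\tilde{\mathbf r}_k\|_2$ in place of $\|\tilde{\mathbf r}_k\|_{\mathcal P_\alpha}$, and this carries over to [5, Theorem 13]. The argument of [5] yields the bound in the $\mathcal P_\alpha$-norm, which is what Theorem 3 below asserts, with all hypotheses and constants unchanged. A correction is necessary, since the Euclidean statement is false (Section 3). Proposition 4 recovers it for $k\ge2$ on sufficiently fine time grids.

The proof in [5] has five stages:

1. It locates the spectrum of $\mathcal C_\alpha$ by a case analysis (Lemma 1 and the appendix there).
2. It obtains realness and symmetry properties of the square root from the theory of matrix functions (Lemmas 2–4).
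3. It builds an orthogonal matrix from a second square root, $\mathcal P_\alpha^{1/2}$ (Lemma 6).
4. It bounds $\mathcal C_\alpha^{-1/2}$ by continuity and compactness (Lemmas 7–10).
5. It applies an eigenvalue perturbation theorem and the two-interval MINRES estimate (Lemmas 5, 11 and 12).

Here a single power series replaces stages 1, 2 and 4, and makes the bound explicit. Stage 3 and the perturbation theorem are not needed, because in the coordinates given by $\mathcal C_\alpha^{1/2}$ the orthogonal matrix is $\mathcal Y$ itself.

Several ingredients are borrowed. The splitting into an orthogonal matrix and a term of order $\alpha$ comes from [5], and our change of coordinates is the one used in [5, Proposition 2] for $\alpha=0$. The scalar expansion in Lemma 1 is the classical cosine expansion of the Legendre polynomials [11, Section 4.9]. The angle $\theta$ in its proof also appears in the eigenvalue analysis of [7]. The Chebyshev polynomial in Theorem 3 is the standard choice for two intervals [2, Section 3.1]. Our contribution is to derive all the required properties of the preconditioner from the Legendre series.

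Sections 2.1 and 2.2 contain the entire proof. Section 2.3 states two supplements, which are proved in Appendix A, and Section 3 gives the counterexample mentioned in Remark 1.

## 2. Main results

### 2.1. Preliminaries on the inverse square root

The definition of $Z_\alpha$ gives
$$
Z_\alpha^n=\alpha I_n,\qquad \|Z_\alpha\|_2\le1,\qquad Z_\alpha^TY_n=Y_nZ_\alpha . \tag{2.1}
$$

**Lemma 1.** *For $\alpha\in(0,1)$, the matrix $\mathcal C_\alpha$ is diagonalizable with no eigenvalue in $(-\infty,0]$, and*
$$
\mathcal W:=\mathcal C_\alpha^{-1/2}=\sum_{j=0}^\infty Z_\alpha^j\otimes G_j , \tag{2.2}
$$
*where the $G_j$ are real symmetric matrices with $\|G_j\|_2\le1$. In particular, $\mathcal W$ is real, $\mathcal W^T\mathcal Y=\mathcal{YW}$, and $\|\mathcal W\|_2\le n/(1-\alpha)$.*

**Proof.** Write $(1-z)^{-1/2}=\sum_j b_jz^j$ for $|z|<1$. The $b_j$ are positive, and squaring the series gives $\sum_{i=0}^jb_ib_{j-i}=1$.

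For $\lambda\ge1$, put $\theta=\arccos(1/\lambda)$. Then
$$
\lambda-2z+\lambda z^2=\lambda\,(1-e^{\mathbf i\theta}z)(1-e^{-\mathbf i\theta}z).
$$
For $|z|<1$, both brackets have positive real part. Hence the product avoids $(-\infty,0]$, and its principal square root is the product of the principal square roots of the factors. Multiplying the two binomial series gives
$$
(\lambda-2z+\lambda z^2)^{-1/2}=\sum_{j=0}^\infty g_j(\lambda)z^j,
\qquad
g_j(\lambda)=\lambda^{-1/2}\sum_{i=0}^jb_ib_{j-i}\cos\big((j-2i)\theta\big), \tag{2.3}
$$
because the sines cancel under $i\leftrightarrow j-i$. Thus $g_j(\lambda)\in[-1,1]$. (The last sum is the $j$th Legendre polynomial at $1/\lambda$.) Set $G_j=g_j(L)$.

By (2.1), $\sum_j\|Z_\alpha^j\|_2\le\sum_j\alpha^{\lfloor j/n\rfloor}=n/(1-\alpha)$. So the series in (2.2) converges, and its sum obeys the stated norm bound. Each term $\mathcal X$ is real and satisfies $\mathcal X^T\mathcal Y=\mathcal{YX}$, so the same is true of the sum.

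It remains to identify the sum. Since $Z_\alpha^n=\alpha I_n$, the matrix $Z_\alpha$ is diagonalizable with eigenvalues in the open unit disc. Hence there is a basis of vectors $v\otimes w$ with $Z_\alpha v=zv$ and $Lw=\lambda w$. On such a vector, $\mathcal C_\alpha$ acts as the scalar $\lambda-2z+\lambda z^2$. By (2.3), the series acts as the principal inverse square root of that scalar. This proves (2.2). $\square$

### 2.2. Convergence analysis of the preconditioned MINRES method

The constants of [5] are
$$
c_0=\sup_{\alpha\in(0,1/2]}\|\mathcal C_\alpha^{-1/2}\|_2^2,
\qquad
c_1=c_0\Big(\sqrt{\|L\|_2^2+1}+1\Big).
$$
Lemma 1 gives $0<c_0\le4n^2$. Since $\mathcal P_\alpha^{-1}=\mathcal{WW}^T$, we have
$$
\mathcal P_\alpha^{-1}\mathcal{YT}=\mathcal{WHW}^{-1},
\qquad
\mathcal H:=\mathcal W^T\mathcal{YTW}, \tag{2.4}
$$
and $\mathcal H$ is real symmetric.

**Lemma 2.** *Let $\alpha\in(0,1/2]$ and $\mathcal E=\mathcal W(\mathcal C_\alpha-\mathcal T)\mathcal W$. Every eigenvalue $x$ of $\mathcal H$ satisfies*
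$$
\big|\,|x|-1\,\big|\le\|\mathcal E\|_2\le\alpha c_1 .
$$

**Proof.** Since $\mathcal W^T\mathcal Y=\mathcal{YW}$ and $\mathcal{WC}_\alpha\mathcal W=I$, we have $\mathcal H=\mathcal Y(I-\mathcal E)$. As $\mathcal Y$ is orthogonal, a unit eigenvector $\mathbf v$ for $x$ satisfies $|x|=\|\mathbf v-\mathcal E\mathbf v\|_2$. This gives the first inequality.

The matrix $\mathcal C_\alpha-\mathcal T$ vanishes outside its upper right corner
$$
\alpha\begin{bmatrix}L&-2I_m\\0&L\end{bmatrix}.
$$
Exchanging the two block rows makes this corner symmetric, with eigenvalues $\alpha(-1\pm\sqrt{\lambda^2+1})$, where $\lambda$ runs over the eigenvalues of $L$. Its norm is therefore $\alpha\big(\sqrt{\|L\|_2^2+1}+1\big)$. The second inequality follows from $\|\mathcal W\|_2^2\le c_0$. $\square$

**Theorem 3** ([5, Theorem 13], in the norm of (1.2)). *Let $\nu\in(0,1)$ and $\alpha\in(0,\eta]$, where*
$$
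\eta=\min\Big\{\frac{\nu^2}{c_1},\frac12\Big\}.
$$
*For every real initial guess, the MINRES iterates for (1.1) satisfy*
$$
\|\tilde{\mathbf r}_k\|_{\mathcal P_\alpha}\le2\nu^{k-1}\|\tilde{\mathbf r}_0\|_{\mathcal P_\alpha},\qquad k\ge1 .
$$
*In particular, the rate bound is independent of $\tau$ and $h$.*

**Proof.** Put $\varepsilon=\nu^2$ and $j=\lfloor k/2\rfloor$. By Lemma 2, $\|\mathcal E\|_2\le\varepsilon$, and every eigenvalue $x$ of $\mathcal H$ satisfies $(1-\varepsilon)^2\le x^2\le(1+\varepsilon)^2$. Equivalently, $|1+\varepsilon^2-x^2|\le2\varepsilon$.

Let $\chi_j$ be the Chebyshev polynomial of degree $j$. It satisfies $\chi_j\big(\frac{s+s^{-1}}2\big)=\frac{s^j+s^{-j}}2$, and $|\chi_j|\le1$ on $[-1,1]$. The polynomial
$$
p(x)=\frac{2}{\varepsilon^j+\varepsilon^{-j}}\;\chi_j\!\left(\frac{1+\varepsilon^2-x^2}{2\varepsilon}\right)
$$
therefore has degree at most $k$ and satisfies $p(0)=1$ and $\|p(\mathcal H)\|_2\le2\varepsilon^j$. By (1.2) and (2.4),
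$$
\|\tilde{\mathbf r}_k\|_{\mathcal P_\alpha}
\le\|p(\mathcal H)\mathcal W^{-1}\tilde{\mathbf r}_0\|_2
\le2\varepsilon^{\lfloor k/2\rfloor}\|\tilde{\mathbf r}_0\|_{\mathcal P_\alpha}. \tag{2.5}
$$
Finally, $\varepsilon^{\lfloor k/2\rfloor}\le\nu^{k-1}$. $\square$

### 2.3. Supplements on the parameter and the norm

The proof of (2.5) works for any $\varepsilon\in(0,1)$ with $\|\mathcal E\|_2\le\varepsilon$. A closer estimate of $\mathcal E$ gives an explicit choice of $\alpha$ that does not depend on $h$, as well as Euclidean bounds. Theorem 3 does not rely on these results, and their constants have not been optimized.

**Proposition 4.** *Let $\nu\in(0,1)$, $\gamma_n=16\sqrt{n(1+\ln n)}$ and $\mu=\lambda_{\min}(-\Delta_h)$.*

*(a) The bound of Theorem 3 also holds for $0<\alpha\le\nu^2/\gamma_n$.*

*(b) The Euclidean bound $\|\tilde{\mathbf r}_k\|_2\le2\nu^{k-1}\|\tilde{\mathbf r}_0\|_2$ holds for all $k\ge2$ in each of the following cases:*

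- *(i) $\alpha\in(0,\eta]$ and $n\ge1024\,(1+T^2\mu)(1+\ln n)$;*
- *(ii) $0<\alpha\le\nu^2/\big(8n\gamma_n\|L\|_2^{1/2}\big)$, on any grid.*

**Proof.** This is given in Appendix A. $\square$

For the standard difference Laplacian on the unit cube in $\mathbb R^d$ one has $\mu\le d\pi^2$. In that case the condition on $n$ in (i) can be met uniformly in $h$.

## 3. An example

We show that the Euclidean form of Theorem 3 fails for $k=1$.

**Example 1.** Fix $n\ge21$, the matrix $\Delta_h$, and a unit vector $w\in\mathbb R^m$. Since $\mathcal T$ is invertible, we can choose $\mathbf u_0$ so that $\tilde{\mathbf r}_0=(e_1+e_n)\otimes w$. By (1.2) and (2.4), the first MINRES step gives
$$
\tilde{\mathbf r}_1=\tilde{\mathbf r}_0-t\,\mathcal{WH}\mathbf z,
\qquad
\mathbf z=\mathcal W^{-1}\tilde{\mathbf r}_0,
\qquad
t=\frac{\mathbf z^T\mathcal H\mathbf z}{\|\mathcal H\mathbf z\|_2^2}.
$$

Let $(T,\alpha)\to(0,0)$ in any manner. Then $L\to I_m$, so $\mathcal T\to(I_n-Z_0)^2\otimes I_m$ and $G_j\to I_m$. Dominated convergence in (2.2) gives $\mathcal W\to(I_n-Z_0)^{-1}\otimes I_m$. Hence $\mathcal H=\mathcal{YWTW}\to\mathcal Y$, and
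$$
\mathbf z\to(e_1-e_2+e_n)\otimes w,\qquad
\mathcal H\mathbf z\to(e_1-e_{n-1}+e_n)\otimes w,\qquad
t\to\tfrac23 .
$$
The matrix $(I_n-Z_0)^{-1}$ forms partial sums, so
$$
\tilde{\mathbf r}_1\to\tfrac13\,(1,-2,\dots,-2,0,1)^T\otimes w,
\qquad
\frac{\|\tilde{\mathbf r}_1\|_2^2}{\|\tilde{\mathbf r}_0\|_2^2}\to\frac{2n-5}{9}>4 .
$$

Thus, for a sufficiently small fixed $T$, we have $\|\tilde{\mathbf r}_1\|_2>2\|\tilde{\mathbf r}_0\|_2$ for all sufficiently small $\alpha$, including values in $(0,\eta]$. Since $n$ can be arbitrarily large, no other absolute constant in place of $2$ would work.

## 4. Conclusions

The Legendre series (2.2) shows at once that $\mathcal C_\alpha^{-1/2}$ is real, is symmetrized by time reversal, and stays bounded as $\alpha\to0$. The convergence theorem of Lin and Hon, in the norm minimized by MINRES, then follows from the triangle inequality and one Chebyshev polynomial.

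In the Euclidean norm of the preconditioned residual, the bound can fail for $k=1$ and holds for $k\ge2$ under the conditions of Proposition 4(b). We have not decided whether it holds for $k\ge2$ on coarse time grids over the whole range $\alpha\in(0,\eta]$.

## Appendix A. Proof of Proposition 4

In every case $\alpha\le1/2$. We first prove
$$
\|\mathcal C_\alpha^{1/2}\|_2\le4\|L\|_2^{1/2},
\qquad
\|\mathcal E\|_2\le\alpha\gamma_n . \tag{A.1}
$$
After diagonalizing $L$ orthogonally, it suffices to treat a scalar $L=\lambda=1/\cos\theta$.

Put $Z=Z_\alpha$, $\zeta=e^{\mathbf i\theta}$ and $A=(I-\zeta Z)^{1/2}$, defined by the binomial series. The absolute values of the coefficients of that series sum to $2$, so $\|A\|_2\le2$. The matrix $A$ commutes with its entrywise conjugate $\bar A$, and the proof of Lemma 1 gives $\mathcal C_\alpha^{1/2}=\lambda^{1/2}A\bar A$. This proves the first bound.

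Let $N=Z-Z_0=\alpha e_1e_n^T$ and $D=Z-(\cos\theta)I$. Since $N^2=0$, we have $\mathcal C_\alpha-\mathcal T=\lambda(DN+ND)$. With $G=(A\bar A)^{-1}$ and $F=DG=GD$, it follows that $\mathcal E=FNG+GNF$. By (2.1), $F^Te_n=Y_nFe_1$ and $G^Te_n=Y_nGe_1$. Hence
$$
\|\mathcal E\|_2\le2\alpha\|Fe_1\|_2\|Ge_1\|_2 .
$$
Also $-2D=\zeta\bar A^2+\bar\zeta A^2$. Thus $F$ is the entrywise real part of $-\zeta\bar AA^{-1}$, and $\|Fe_1\|_2\le2\|A^{-1}e_1\|_2$.

For a power series $f(z)=\sum_jf_jz^j$ with bounded coefficients, entry $j+1$ of $f(Z)e_1$ is $\sum_{q\ge0}\alpha^qf_{j+qn}$. We apply this twice.

- By (2.3), the coefficients of $G$ have modulus at most $1$. Hence $\|Ge_1\|_2\le2\sqrt n$.
- The coefficients of $A^{-1}$ have moduli $b_j$. These decrease, so $(j+1)b_j^2\le\sum_ib_ib_{j-i}=1$. Hence $\|A^{-1}e_1\|_2\le2\sqrt{1+\ln n}$.

Combining these estimates gives the second bound in (A.1).

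Part (a) now follows from (2.5) with $\varepsilon=\nu^2$.

For part (b), let $\kappa=\|\mathcal C_\alpha^{1/2}\|_2\|\mathcal W\|_2\ge1$. It suffices to show that $\kappa\|\mathcal E\|_2\le\nu^2$. Indeed, (2.5) with $\varepsilon=\nu^2/\kappa$ then gives, for $k\ge2$,
$$
\|\tilde{\mathbf r}_k\|_2
\le2\kappa\,(\nu^2/\kappa)^{\lfloor k/2\rfloor}\|\tilde{\mathbf r}_0\|_2
\le2\nu^{k-1}\|\tilde{\mathbf r}_0\|_2 .
$$
By (A.1),
$$
\kappa\|\mathcal E\|_2\le4\alpha\gamma_n\sqrt{c_0\|L\|_2}. \tag{A.2}
$$
Since $c_0\le4n^2$, this settles case (ii).

For case (i), take $z=2^{-1/n}$ and $\lambda=1+\tau^2\mu/2$. The matrix $\mathcal C_{1/2}$ has the positive eigenvalue
$$
\lambda-2z+\lambda z^2=(1-z)^2+(\lambda-1)(1+z^2)\le\frac{1+T^2\mu}{n^2}.
$$
Therefore $c_0\ge n^2/(1+T^2\mu)\ge4\gamma_n^2$, by the assumption on $n$. Substituting $2\gamma_n\le\sqrt{c_0}$ into (A.2) gives
$$
\kappa\|\mathcal E\|_2\le2\alpha c_0\|L\|_2^{1/2}\le\alpha c_0(\|L\|_2+1)\le\alpha c_1\le\nu^2 . \qquad\square
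$$
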